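# No approximation scheme for the two-stage, two-dimensional knapsack problem with bins of different sizes, unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packing a maximum-area set of rectangles into one bin in two stages admits a polynomial time approximation scheme. We show that, unless P = NP, no such scheme exists when the input lists several bins of different sizes. It is NP-hard to distinguish items that tile the bins exactly in two stages from items for which every orthogonal packing misses a constant fraction of the area. This holds when no bin has room for three items. It also holds, with a fraction depending on $\delta>0$, when all bin sides lie in $[1,1+\delta]$. The same construction excludes an asymptotic approximation scheme for minimum-area two-stage cutting stock when the stock sizes are part of the input, again unless P = NP.

*Keywords:* Knapsack problem; Shelf packing; Cutting stock; Hardness of approximation

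## 1. Introduction

In one-dimensional packing, bins of different sizes are no obstacle to approximation. The scheme for the multiple subset sum problem [4] extends to different capacities [5,6], and the asymptotic scheme for bin packing [7] extends to variable-sized bins [8]. Caprara, Lodi and Monaci [1] generalized [4] in another direction, giving a *Polynomial Time Approximation Scheme* (PTAS) for packing a maximum-area set of rectangles into one bin in two stages. In this paper we show that the two generalizations cannot be combined unless P = NP.

With bins of different sizes, it is NP-hard to pack more than a certain constant fraction of the area, even if the items tile the bins exactly in two stages (Theorem 1). We may require that at most two items fit in any bin, or alternatively that all bins be nearly the same square. The argument also covers two-stage cutting stock with multiple stock sizes, studied for instance in [9], where three items per bin suffice (Theorem 2). The numbers two and three are best possible. For a single bin, it follows that the scheme of [1] cannot be extended to a sheet with point defects (Corollary 1). We complement these bounds with an algorithm for instances with boundedly many items per bin and few pairwise incomparable bins (Theorem 3).

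As far as we know, no constant lower bound on the approximation ratio was known for the knapsack problem above, nor on the asymptotic ratio for the cutting stock problem. For identical bins there are asymptotic schemes for two-stage [2] and guillotine [3] bin packing, and guillotine knapsack has a pseudo-polynomial scheme [10]. The closest hardness results concern two-dimensional vector packing [11,12] and unrestricted rectangle packing [13,14]. They use identical bins, so by [2,3] they cannot carry over to two-stage or guillotine packing. Our bounds hold for two-stage, guillotine and unrestricted packing at once, and for pseudo-polynomial algorithms.

Like [11], we perturb widths and heights in opposite directions. The difficulty is that heights within a shelf do not add up. We can tie an item to a bin only if every lower item of the same kind is wider, so we can encode only order-preserving relations. We therefore need a version of the PCP theorem with order-preserving constraints. Knowing no published statement of this tool, we prove it in Section 3 from the monotone expanders of Bourgain and Yehudayoff [15] and standard algebraic tests.

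### Formal problem definition and notation

Items and bins are rectangles, and the *size* $(w,h)$ of a rectangle gives its width and height. A *shelf* is a set of items placed side by side, and is as high as its highest item. A *two-stage packing* of a bin is a stack of shelves that fits in it, with no item rotated.

In the *Two-Stage Multiple Knapsack Problem* (2SMKP) we are given items and $m$ bins, and seek two-stage packings of disjoint item sets of maximum total area. In the *Two-Stage Cutting Stock Problem* (2SCSP) each bin may be used any number of times, all items must be packed, and the total area of the bins used is minimized.

An *orthogonal packing* is any axis-parallel placement without overlaps, with rotations by $90^\circ$ allowed. The *waste* of a bin is its uncovered area.

## 2. A reduction from ordered exact cover

Consider a set $U$ of *elements* and a family of subsets of $U$. Elements and sets are called *nodes*, and a pair $(u,S)$ with $u\in S$ is an *incidence*. An element is *faulty* for a subfamily if it is not covered exactly once. The instance is *$c$-ordered* if each node $\nu$ has a *color* $\operatorname{col}(\nu)\in\{1,\dots,c\}$ and a *position* $\operatorname{pos}(\nu)\in\{1,\dots,|U|\}$, and each element $u$ has a *weight* $\gamma_u$, such that:

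- **(O1)** No element has the color of a set, and distinct nodes of one color have distinct positions.
- **(O2)** If $(u,S)$ and $(u',S')$ are incidences with $\operatorname{col}(u)=\operatorname{col}(u')$ and $\operatorname{col}(S)=\operatorname{col}(S')$, then $\operatorname{pos}(u)<\operatorname{pos}(u')$ if and only if $\operatorname{pos}(S)<\operatorname{pos}(S')$.
- **(O3)** Every set $S$ consists of $|S|-1\ge1$ elements of weight $1$ and one *head* of weight $1-|S|$. Every element lies in some set, and $\sum_{u\in U}\gamma_u=0$.

By (O1) and (O2), the nodes incident with a given node have distinct colors, so there are at most $c$ of them. The proof of the following lemma is deferred to Section 3.

**Lemma 1.** *There are constants $c$ and $\eta>0$ for which it is NP-hard to distinguish $c$-ordered instances having an exact cover from those in which every subfamily has at least $\eta|U|$ faulty elements.*

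Each incidence will be represented by four nearly square blocks and four bins. There are two intended ways to distribute these blocks, and the space left in each bin is filled by a strip. The supply of strips enforces the covering constraints.

### 2.1. The construction

Let $G:=20c^2$, $E:=50c^3$, $T:=300E$ and $\xi:=1/(100|U|)$. Let the constant $B$ be either $500E$ or any integer at least $3T$. For a node $\nu$ put $L_\nu:=B+10c\operatorname{col}(\nu)$. For a set $S$, an element $u$ and $i,j\in\{0,1\}$, define

$$x(S,j):=L_S+j+\xi\operatorname{pos}(S),\qquad y(u,i):=L_u+i\gamma_u-\xi\operatorname{pos}(u).$$

Number the elements of each set $S$ from $0$ to $|S|-1$, giving the head number $0$. For $e=(u,S)$, let $a(e)$ be the number of $u$ in $S$. Fig. 1 lists the rectangles that we use.

| Rectangle | Width | Height |
|---|---|---|
| block $(e,i,j)$ | $x(S,j)$ | $y(u,i)$ |
| strip of $(u,i)$ with offset $a$ | $T+a+\xi\operatorname{pos}(u)$ | $y(u,i)$ |
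| strip of $(S,j)$ with offset $a$ | $x(S,j)$ | $T+a-\xi\operatorname{pos}(S)$ |
| bin $R(e,i)$ | $x(S,0)+T+1+\xi\operatorname{pos}(u)$ | $y(u,i)$ |
| bin $C(e,j)$ | $x(S,j)$ | $y(u,0)+T+a(e)-\xi\operatorname{pos}(S)$ |

*Fig. 1. Items and bins, for an incidence $e=(u,S)$ and $i,j\in\{0,1\}$.*

The *plain instance* has the four blocks and the four bins of every incidence. Thus it has $m\le4c|U|$ bins and equally many blocks. It also has the following strips.

- For each pair $(u,i)$, there are as many strips as there are sets containing $u$. One has offset $i$ and the others have offset $1-i$.
- For each pair $(S,j)$, there is one strip of each offset $0,\dots,|S|-1$.

Bin $R(e,i)$ is *proper* if it contains exactly a block $(e,i,j)$ and a strip of $(u,i)$ with offset $1-j$. These tile the bin as one shelf. Bin $C(e,j)$ is *proper* if it contains exactly a block $(e,i,j)$ and the strip of $(S,j)$ with offset

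$$a(e)-i\gamma_u=(a(e)-i)\bmod|S|. \tag{1}$$

These tile the bin as two shelves.

The *tagged instance*, used for the 2SCSP, has one more strip for each bin, called its *tag*. The tag of $R(e,i)$ is a strip of $(u,i)$ with offset $G(c+\operatorname{col}(S))$, and the width of the tag is added to that of the bin. The tag of $C(e,j)$ is a strip of $(S,j)$ with offset $G(c+\operatorname{col}(u))$, and its height is added to that of the bin. A proper bin must now contain its own tag as well.

Let $r:=1$ for the plain instance and $r:=2$ for the tagged one. Every side is within $E$ of its *nominal* value. The nominal sizes are $(B,B)$ for blocks, $(T,B)$ or $(B,T)$ for strips, and $(B+rT,B)$ or $(B,B+rT)$ for bins. In particular, a bin holds at most $r$ blocks.

An incidence $e$ is in *state 0* if $R(e,i)$ holds $(e,i,i)$ and $C(e,j)$ holds $(e,1-j,j)$ for all $i,j$. It is in *state 1* if $R(e,i)$ holds $(e,i,1-i)$ and $C(e,j)$ holds $(e,j,j)$ for all $i,j$.

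### 2.2. Proof of the gap

**Lemma 2.** *The items and the bins have the same total area. If an exact cover exists, the items tile the bins in two stages.*

**Proof.** It suffices to treat the plain instance. Given an exact cover, put $(u,S)$ in state 1 if $S$ is chosen, and in state 0 otherwise. All incidences of a set $S$ have the same state, so by (1) its bins $C(e,j)$ need each offset once. Exactly one incidence of an element $u$ is in state 1. Hence one of its bins $R(e,i)$ needs offset $i$ and the others need offset $1-i$. So all bins can be made proper.

To compare areas in general, put all incidences in state 0. The strips then match the remaining spaces, with two exceptions for each element $u$. One strip of $(u,0)$ is too narrow by 1, and one strip of $(u,1)$ is too wide by 1. The item area therefore exceeds the bin area by $\sum_u(y(u,1)-y(u,0))=\sum_u\gamma_u=0$. □

**Lemma 3.** *In an orthogonal packing, every bin that contains a block and has waste less than 1 is proper.*

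**Proof.** Consider a bin $R(e,i)$ with $e=(u,S)$. The block leaves at most $2E$ of the height free. So every other item lies to its left or right, in a total width of at most $rT+2E$.

Suppose that one of these items has nominal horizontal side $B$. This requires $r=2$ and $B=500E$. Then no two items fit one above the other, and no third item fits beside these two. A width of at least $97E$ is wasted, a contradiction.

Hence the other items are strips with their long sides vertical, and all items stand side by side. More than $r$ strips do not fit, and fewer than $r$ leave a width of at least $T-3E$ unused. So there are exactly $r$ strips.

Each item is at most as high as the bin, and the widths sum to at most its width. All sides exceed 2, so each of these inequalities has slack less than $1/2$. The terms in $\xi$ contribute at most $3/100$ to either side. Therefore *each inequality becomes an equation when the terms in $\xi$ are dropped*.

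Without its term in $\xi$, a value $x(\nu,j)$ or $y(\nu,i)$ is within $c$ of $L_\nu$, and so determines $\operatorname{col}(\nu)$. By the height equations and (O1), no item is rotated, and every item belongs to an element of the color of $u$. Let the block be $((u',S'),i',j)$.

If $r=2$, the terms of the width equation other than tag offsets contribute less than $G$ to the difference of its two sides. Hence the offsets of the tags in the bin sum to exactly $G(c+\operatorname{col}(S))$. Any two tag offsets sum to more than $2cG$, so the bin holds exactly one tag, and it has this offset. For both values of $r$, the width equation now reduces to

$$L_S+1=L_{S'}+j+a, \tag{2}$$

where $a$ is the offset of the strip that is not a tag. Thus $|L_S-L_{S'}|<10c$, and $S'$ has the color of $S$.

Finally, restore the terms in $\xi$. Let the strips belong to the elements $u_1,\dots,u_r$. The height inequalities show that $u',u_1,\dots,u_r$ all have position at least $\operatorname{pos}(u)$. By (O2), $\operatorname{pos}(S')\ge\operatorname{pos}(S)$. The width inequality gives

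$$\operatorname{pos}(S')+\sum_{k=1}^r\operatorname{pos}(u_k)\le\operatorname{pos}(S)+r\operatorname{pos}(u).$$

So equality holds throughout, and (O1) yields $S'=S$ and $u'=u_1=\dots=u_r=u$. Since $\gamma_u\ne0$, the height equations show that all items have index $i$. By (2), $a=1-j$. The tag, if any, is the bin's own, because the sets containing $u$ have distinct colors.

For a bin $C(e,j)$, exchange widths with heights and elements with sets. All inequalities between positions are reversed, and (2) becomes $L_u+a(e)=L_{u'}+i'\gamma_{u'}+a$. This again forces equal colors, and once $u'=u$ is known it gives the offset (1). □

**Lemma 4.** *If a packing of the plain instance has at most $b$ improper bins, some subfamily has at most $cb$ faulty elements.*

**Proof.** Call a set *good* if all bins of its incidences are proper. At most $b$ sets are not good. Let $e$ be an incidence of a good set. The bins $R(e,0)$ and $R(e,1)$ cannot hold blocks with the same last index $j$, as no block would remain for $C(e,j)$. Hence $e$ is in state 0 or state 1.

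All incidences of a good set $S$ have the same state. Otherwise there is a number $a$ such that incidence number $a$ is in state 0 and incidence number $(a-1)\bmod|S|$ is in state 1. By (1), their bins $C(\cdot,0)$ would hold the same strip.

Choose the good sets in state 1. If all sets containing $u$ are good, the bins $R(e,0)$ of $u$ use all strips of $(u,0)$. Exactly one of these has offset 0, so $u$ is covered exactly once. At most $cb$ elements lie in a set that is not good. □

Two choices of $B$ are of interest. If $B=500E$, no two items fit across the short side of a bin. At most $r+1$ fit along the long side, because $299(r+2)>501+300r$. If instead $B\ge3T/\delta$ with $0<\delta\le1$, all bin sides lie in $[1,1+\delta]$ after division by $B-E$. In both cases, multiplying the original sizes by $100|U|$ turns them into integers of magnitude $O(|U|)$. The next two theorems therefore also hold for sizes written in unary.

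**Theorem 1.** *For each of the following classes of 2SMKP instances there is an $\varepsilon>0$ for which it is NP-hard to distinguish two cases: the items tile the bins in two stages, or no orthogonal packing contains more than a fraction $1-\varepsilon$ of the item area.*

*(a) Instances in which at most two items fit in any bin.*

*(b) For any fixed $\delta>0$, instances with all bin sides in $[1,1+\delta]$.*

*In particular, neither class has a PTAS unless P = NP.*

**Proof.** We use the plain instance. Lemma 2 settles the case of an exact cover. In the other case of Lemma 1, consider an orthogonal packing that omits items of total area $A$. By Lemma 2 its total waste is also $A$.

The number of bins without a block equals the number of omitted blocks, which is at most $A$. By Lemma 3, at most $A$ other bins are improper. Lemma 4 gives $2cA\ge\eta|U|$, and so $A\ge\eta m/(8c^2)$. The total area is less than $3B^2m$, so $\varepsilon:=\eta/(24c^2B^2)$ suffices. □

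**Theorem 2.** *For each of the following classes of 2SCSP instances there is an $\varepsilon>0$ for which it is NP-hard to distinguish two cases: a two-stage solution without waste exists, or every orthogonal packing of all items uses bins of total area at least $1+\varepsilon$ times the item area.*

*(a) Instances in which at most three items fit in any bin.*

*(b) For any fixed $\delta>0$, instances with all bin sides in $[1,1+\delta]$.*

*In particular, neither class has an asymptotic PTAS unless P = NP.*

**Proof.** We use the tagged instance, and Lemma 2 again settles the case of an exact cover. In the other case, consider a solution of total waste $A$. At most $A$ of its bins have waste at least 1, and they hold at most $2A$ blocks. By Lemma 3, at least $m-2A$ bins are proper. Each contains its own tag, so no two are copies of the same bin.

Removing the tags from these bins gives a packing of the plain instance with at most $2A$ improper bins, and we conclude as in Theorem 1. An additive term of constantly many bins is smaller than half the gap unless $m$ is bounded, in which case enumeration solves the instance. □

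With one item per bin, the 2SMKP is a weighted bipartite matching problem. With two items per bin, the 2SCSP is a weighted matching problem on the items. So neither part (a) can be improved unless P = NP.

**Corollary 1.** *Unless P = NP, maximum-area two-stage packing in one unit square has no PTAS if the input includes a list of defective points that may not lie in the interior of an item. (Cuts may pass through defects.)*

**Proof.** Take the plain instance with integer sizes and stack its bins, aligned on the left. In the bounding rectangle, declare defective every integer point that is not interior to a bin. There are polynomially many such points.

The integer points interior to a placed item form a nonempty rectangular grid without defects. This grid lies in a single bin, and hence so does the item. Conversely, two-stage packings of the bins stack to a two-stage packing of the rectangle. Scale the two axes to obtain a unit square, and apply Theorem 1. □

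## 3. Getting hard ordered instances

In this section, whose notation is independent of Section 2.1, we prove Lemma 1. We follow the plan of the algebraic proof of the PCP theorem [16,17]: two rounds of low-degree encoding are followed by one round of linear encoding. We use composition in the style of [18], the vanishing test of [19], and expanders to compare copies of a variable as in [20]. Monotone expanders were combined through lexicographic orders in [21], and PCPs on another prescribed family of graphs appear in [22]. The point that needs care is that all our tests query translates of a random point, because translations preserve the lexicographic order of $\mathbb Z^n$.

A partial map $\sigma$ on an ordered set is *increasing* if $\sigma(v)<\sigma(v')$ for all $v<v'$ in its domain. A *$(d,s)$-system* consists of:

- a finite linearly ordered set $V$ of vertices, each of which is to receive a label in $\{0,1\}^s$;
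- increasing partial maps $\sigma_1,\dots,\sigma_d$ from $V$ to $V$, with $\sigma_1$ the identity;
- for each $v\in V$, a circuit with at most $s$ binary gates that reads the labels of those vertices $\sigma_j(v)$ that are defined.

The *gap* of the system is the minimum, over all labelings, of the fraction of circuits that reject.

### 3.1. Structural results

We rely on two known theorems.

**Monotone expanders** [15]. *There are constants $d_0$ and $c_0>0$ such that, for every $N$, one can construct in time polynomial in $N$ increasing partial maps $\psi_1,\dots,\psi_{d_0}$ on $\{1,\dots,N\}$ with $|A\cup\bigcup_i\psi_i(A)|\ge(1+c_0)|A|$ whenever $|A|\le N/2$.*

(Small $N$ are covered by including the maps $x\mapsto x\pm1$.) Suppose that the points carry values, and that a fraction $\rho$ of the points $x$ disagree with some $\psi_i(x)$. Then

$$\text{all but a fraction } (d_0/c_0)\rho \text{ of the points carry the most frequent value.} \tag{3}$$

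Indeed, the class $A$ of any other value has $|A|\le N/2$, so at least $c_0|A|/d_0$ of its points have an image outside $A$.

**Low-degree test** [23, Theorem 13]. *There is an integer $\alpha\ge8$ with the following property. Let $F$ be a finite field with $|F|\ge\alpha\Delta$, let $f:F^n\to F$, and let $P_{x,b}$ be univariate polynomials of degree at most $\Delta$. If $\Pr[P_{x,b}(t)\ne f(x+tb)]\le\theta\le1/16$ for uniform $x,b\in F^n$ and $t\in F$, then $f$ differs on at most a fraction $2\theta$ of $F^n$ from a polynomial of total degree at most $\Delta$.*

From now on $F=\mathbb F_p$ for a prime $p\ge\alpha\Delta$. Recall that a nonzero polynomial of degree $k$ vanishes on at most a fraction $k/p$ of its inputs. Let $\mathcal P$ be the set of maps $g=(g_0,\dots,g_{\ell-1}):F^n\to F^\ell$ whose components have degree at most $\Delta$.

The low-degree test extends to maps $f:F^n\to F^\ell$, with $4\theta$ in place of $2\theta$. To see this, apply it to $\lambda\cdot f$ for each $\lambda\in F^\ell$, obtaining a polynomial $h_\lambda$. The polynomials $h_{\lambda+\lambda'}$ and $h_\lambda+h_{\lambda'}$ agree on a fraction at least $1-6\theta>\Delta/p$, so they are equal. Hence $h_\lambda=\lambda\cdot g$ for some $g\in\mathcal P$. Wherever $f\ne g$, at least half of all $\lambda$ satisfy $\lambda\cdot f\ne\lambda\cdot g$. This gives $\Pr[f\ne g]\le4\theta$.

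Each circuit of a $(d,s)$-system can be expressed by a 3-CNF formula $\Phi$ in strings $z_0,\dots,z_d\in\{0,1\}^s$. The string $z_0$ holds the gate values, and $z_j$ is the label of $\sigma_j(v)$ for $j\ge1$. Every clause has the form $\bigvee_{i=1}^3(z_{j_i,u_i}=b_i)$, and its *type* is $\tau=(j_1,j_2,j_3,b_1,b_2,b_3)$. Let $\chi_\tau(u_1,u_2,u_3)$ be 1 if this clause occurs in $\Phi$, and 0 otherwise.

A *shift test* with $q$ shifts draws an index $r$ from a set $R$ and a point $x\in F^n$, uniformly and independently. It applies a predicate, which may depend on $r$ and $x$, to

$$g(x),\ g(x+a_1(r)),\ \dots,\ g(x+a_q(r)).$$

The shifts $a_i(r)$ do not depend on $x$. Put $M:=(np)^n|R|$. The proofs of the next two lemmas are deferred.

**Lemma 5.** *Fix $d$. For all $s\ge4$ there are parameters $p,n,\Delta,\ell,R$, with $\ell>d$, of each of the following kinds:*

*(a) $p,\Delta,\ell\le(\log s)^{O(1)}$ and $M\le s^{O(1)}$;*

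*(b) $p,\Delta,\ell=O(1)$ and $M\le2^{s^{O(1)}}$.*

*For either kind there are a map $\operatorname{enc}$ from $\{0,1\}^s$ to polynomials and a map $\operatorname{dec}$ in the opposite direction, such that every formula $\Phi$ as above has a shift test with $q=O(1)$ shifts and these properties:*

*(i) if $(z_0,\dots,z_d)$ satisfies $\Phi$, some $g\in\mathcal P$ with $g_j=\operatorname{enc}(z_j)$ for $j=0,\dots,d$ is always accepted;*

*(ii) if $g\in\mathcal P$ is accepted with probability more than $1/2$, then $(\operatorname{dec}(g_0),\dots,\operatorname{dec}(g_d))$ satisfies $\Phi$.*

*The test can be built in time polynomial in $s$ and $M$, and its predicates have circuits of size $(\ell\log p)^{O(1)}$.*

**Lemma 6.** *For every $d$ there are $d'$ and $\kappa>0$ such that the following holds for either kind of parameters. A $(d,s)$-system on $V$ can be turned, in time polynomial in $|V|$, $s$ and $M$, into a $(d',s')$-system with $s'\le(\ell\Delta\log p)^{O(1)}$. Gap zero is preserved, and the new gap is at least $\kappa$ times the old one.*

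#### 3.1.1. Proof of Lemma 5

*Kind (a).* Let $h:=\lceil\log_2s\rceil$, $\mu:=\lceil\log_hs\rceil$, $n:=3\mu$ and $\Delta:=6\mu h$. Take a prime $p\in[\alpha\Delta,2\alpha\Delta]$. Put $H:=\{0,\dots,h-1\}$ and $Z(t):=\prod_{a\in H}(t-a)$, and identify $\{1,\dots,s\}$ with a subset of $H^\mu$. Write $x=(x_1,x_2,x_3)$ with $x_i\in F^\mu$.

After padding with zeros, extend each string $z$ to a polynomial $\hat z$ on $F^\mu$, and each $\chi_\tau$ to a polynomial $\hat\chi_\tau$ on $F^n$, of degree less than $h$ in every variable. Let $\operatorname{enc}(z):=\hat z(x_1)$. Let bit $u$ of $\operatorname{dec}(g_j)$ be 1 if $g_j(u,0,0)=1$, and 0 otherwise.

The components of $g$ are named $A_{j,i}$, $D_{j,i,k}$ and $Q_{\tau,i,k}$, for $0\le j\le d$, $1\le i\le3$, $1\le k\le\mu$ and all types $\tau$. Here $A_{j,1}=g_j$. For $i=1,2,3$, the test draws a uniform shift $a_i\in F^n$ whose $i$-th part is zero. For all $j,i,\tau$ it checks

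$$A_{j,i}(x+a_i)=A_{j,i}(x), \tag{4}$$

$$A_{j,i}(x)-A_{j,1}(x)=\sum_k(x_{i,k}-x_{1,k})D_{j,i,k}(x), \tag{5}$$

$$\hat\chi_\tau(x)\prod_{i=1}^3\bigl(A_{j_i,i}(x)-b_i\bigr)=\sum_{i,k}Z(x_{i,k})Q_{\tau,i,k}(x). \tag{6}$$

All coefficients that depend only on $x$ and $\Phi$ are wired into the predicate. The size bounds follow from $np\le h^{O(1)}$, $h^\mu\le hs$ and $|R|=p^{6\mu}$.

For (i), take $A_{j,i}(x):=\hat z_j(x_i)$, which satisfies (4). Replacing the variables of $x_1$ by those of $x_i$ one at a time yields polynomials $D_{j,i,k}$ for (5). The left side of (6) has degree at most $\Delta$ and vanishes on $H^n$. Division by the polynomials $Z(x_{i,k})$ therefore leaves no remainder and gives quotients of degree at most $\Delta$ [24].

For (ii), each check is a polynomial equation of degree at most $4\Delta\le p/2$ in uniform variables. So each holds identically. By (4), $A_{j,i}$ depends only on $x_i$. By (5) with $x_1=x_2=x_3$, it equals $g_j(x_i,0,0)$. Evaluating (6) at the index $(u_1,u_2,u_3)$ of a clause gives $g_{j_i}(u_i,0,0)=b_i$ for some $i$. Hence the decoded strings satisfy the clause.

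*Kind (b).* Let $\Delta:=1$, fix a prime $p\ge\alpha$, and index the $n:=s^3$ coordinates by triples. For $y\in F^s$, let $\iota(y)\in F^n$ have entry $y_u$ at $(u,1,1)$ and zeros elsewhere. Put $\operatorname{enc}(z):=\sum_uz_ux_{(u,1,1)}$. Let $\zeta_{j,u}$ be the coefficient of $x_{(u,1,1)}$ in $g_j$, and let bit $u$ of $\operatorname{dec}(g_j)$ be 1 exactly when $\zeta_{j,u}=1$. There is one further component $Q_\tau$ for each type.

Every component $A$ is affine, so one shift reveals a value $A^\circ(a)=A(x+a)-A(x)$ of its linear part. The test draws $y_1,y_2,y_3\in F^s$ and $w\in F^n$, and checks for all $\tau$ that

$$Q_\tau^\circ(y_1\otimes y_2\otimes y_3)=\prod_{i=1}^3\Bigl(g^\circ_{j_i}(\iota(y_i))-b_i\sum_uy_{i,u}\Bigr),\qquad Q_\tau^\circ(\chi_\tau w)=0.$$

Here $\chi_\tau w$ is the coordinatewise product. This uses $4+8(d+1)^3$ shifts.

The first equation holds identically exactly when each coefficient of $Q^\circ_\tau$, at $(u_1,u_2,u_3)$, equals $\prod_i(\zeta_{j_i,u_i}-b_i)$. The second holds identically exactly when this coefficient is zero at every clause of type $\tau$. This proves (i). Since the equations have degree at most $3\le p/2$, it also proves (ii). □

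#### 3.1.2. Proof of Lemma 6

Let $X:=\{0,\dots,2np-1\}^n$ and $X_0:=\{0,\dots,(2n-1)p-1\}^n$, so that $|X_0|\ge|X|/2$. For $a\in F^n$, let $[a]$ be its representative in $\{0,\dots,p-1\}^n$. For $y\in X$, let $\bar y\in F^n$ be its residue. Note that $y+[a]\in X$ whenever $y\in X_0$.

Put $W:=R\times F^n\times F^n$. The new vertex set is $V\times W\times F\times X$, and all products are ordered lexicographically. Every label is read as a pair $(f,P)$, where $f\in F^\ell$ and $P$ is an $\ell$-tuple of univariate polynomials of degree at most $\Delta$.

Consider a vertex $(v,w,t,y)$ with $w=(r,e,b)$. Write $f\langle v',a\rangle$ for the $f$-part of the label of $(v',w,t,y+[a])$. The circuit of the vertex makes the following checks, the last three only if $y\in X_0$.

- **(C1)** Its $f$-part equals that of $(v,\psi(w,t),y)$, for each map $\psi$ of a monotone expander on $W\times F$. Its $P$-part equals that of $(v,w,\psi(t),y)$, for each map $\psi$ of a monotone expander on $F$. Undefined images are skipped.
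- **(C2)** $P(t)=f\langle v,e+tb\rangle$.
- **(C3)** The shift test for the circuit of $v$, with index $r$ and point $x=\bar y+e$, accepts $f\langle v,e\rangle,f\langle v,e+a_1(r)\rangle,\dots,f\langle v,e+a_q(r)\rangle$.
- **(C4)** Whenever $\sigma_j(v)$ is defined, component $j$ of $f\langle v,e\rangle$ equals component 1 of $f\langle\sigma_j(v),e\rangle$.

These checks use a constant number $d'$ of maps, and the circuit has the stated size. Each map in (C1) applies an increasing map to one factor of the product. Each other map applies some $\sigma_j$ to $v$ and translates $y$ by a vector that depends only on $(v,w,t)$. Hence all maps are increasing.

Suppose that the old system has gap zero. Fix a labeling that every circuit accepts, and let $g^v$ be given by Lemma 5(i). Label $(v,w,t,y)$ with $f:=g^v(\bar y)$ and $P(t'):=g^v(\bar y+e+t'b)$. All checks are then satisfied.

Conversely, take a labeling of the new system for which a fraction $\rho$ of the circuits reject. Let $f^*(v,y)$ be the most frequent $f$-part as $(w,t)$ varies, and $P^*(v,w,y)$ the most frequent $P$-part as $t$ varies. By (3), at most a fraction $2(d_0/c_0)\rho$ of the labels deviate from $(f^*,P^*)$.

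Call a vertex *bad* if its circuit rejects or reads a deviating label. The $d'$ maps are injective, so at most a fraction $K\rho$ of the vertices are bad, where $K:=1+2d'd_0/c_0$. Fix $y\in X_0$ such that at most a fraction $2K\rho$ of the vertices with last coordinate $y$ are bad.

Let $\theta:=1/(20(q+1))$. Call $v\in V$ *good* if $(v,w,t,y)$ is bad for at most a fraction $\theta$ of the pairs $(w,t)$. All but a fraction $2K\rho/\theta$ of $V$ is good. Define

$$f^v(x):=f^*(v,\,y+[x-\bar y]).$$

For uniform $(w,t)$, the variables $r$, $x=\bar y+e$, $b$ and $t$ are uniform and independent. At a vertex that is not bad, each value $f\langle v',e+a\rangle$ that is read equals $f^{v'}(x+a)$.

Let $v$ be good. By (C2), for some fixed $r$ the polynomials $P^*(v,w,y)$ and the map $f^v$ fail the low-degree test with probability at most $\theta$. So $f^v$ differs from some $g^v\in\mathcal P$ on at most a fraction $4\theta$ of the points. By (C3), $g^v$ passes the shift test of $v$ with probability at least $1-\theta-4(q+1)\theta>1/2$. If $\sigma_j(v)$ is also good, (C4) shows that $g^v_j$ and $g_1^{\sigma_j(v)}$ agree on a fraction at least $1-9\theta>\Delta/p$. They are therefore equal.

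Label each good $v$ with $\operatorname{dec}(g^v_1)$, and the other vertices arbitrarily. By Lemma 5(ii), the circuit of $v$ accepts whenever all the defined $\sigma_j(v)$ are good. As the $\sigma_j$ are injective, the old gap is at most $2dK\rho/\theta$. □

### 3.2. The overall reduction

**Proof of Lemma 1.** A circuit satisfiability instance of size $s$ is a $(1,s)$-system with one vertex, and its gap is 0 or 1. Apply Lemma 6 twice with parameters of kind (a). The label length drops to $(\log s)^{O(1)}$ and then to $(\log\log s)^{O(1)}$. Apply it once more with kind (b), for which now $M\le2^{(\log\log s)^{O(1)}}$.

In polynomial time we obtain a system with a constant number $d$ of maps and a label set $\Lambda$ of constant size. Its gap is zero if the circuit is satisfiable, and at least an absolute positive constant otherwise. We may assume that each of its circuits accepts some input. If not, the instance is unsatisfiable and we substitute a fixed system of positive gap with this property.

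Introduce elements $v^+$ and $v^-$ for each vertex $v$, and an element $(v,j,\lambda)$ for each defined $\sigma_j(v)$ and each $\lambda\in\Lambda$. For each label $\lambda$, and for each tuple $\vec\lambda=(\lambda_j)_j$ accepted by the circuit of $v$, introduce the sets

$$S^+(v,\lambda):=\{v^+\}\cup\{(v',j,\lambda'):\sigma_j(v')=v,\ \lambda'\ne\lambda\},$$

$$S^-(v,\vec\lambda):=\{v^-\}\cup\{(v,j,\lambda_j):\sigma_j(v)\text{ is defined}\}.$$

The position of a node is the rank of the vertex in its name, and its color is the rest of its name. This gives (O1) with constantly many colors. Between two given colors, incidences follow either the identity or one map $\sigma_j$, which gives (O2).

The heads are the elements $v^\pm$. All sets with a given head have the same size, which is at least two, so the weights in (O3) are well defined. If $J$ pairs $(v,j)$ have $\sigma_j(v)$ defined, the weights sum to $J|\Lambda|-J(|\Lambda|-1)-J=0$.

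A labeling accepted by all circuits gives an exact cover: choose the sets named by its labels and tuples. Conversely, take any subfamily. If $v^+$ is not faulty, label $v$ with the unique $\lambda$ for which $S^+(v,\lambda)$ is chosen. Label the other vertices arbitrarily.

Suppose that none of the elements $v^-$, $(v,j,\lambda)$ and $\sigma_j(v)^+$ is faulty, and let $S^-(v,\vec\lambda)$ be the chosen set containing $v^-$. The element $(v,j,\lambda_j)$ is not covered twice, so $\sigma_j(v)$ has label $\lambda_j$. Thus the circuit of $v$ accepts. Each faulty element affects at most $d$ circuits, and $|U|\le(2+d|\Lambda|)|V|$. A constant gap therefore forces a constant fraction of faulty elements. □

## 4. Few incomparable bins

Two bins are *incomparable* if neither fits in the other without rotation. Our instances contain $\Omega(m)$ pairwise incomparable bins. We now show that this is needed, by applying linear grouping [7] from the outside in, much as [2] does for shelves and items.

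**Theorem 3.** *Fix positive integers $k$ and $g$. Consider 2SMKP instances in which at most $k$ items fit in any bin. Let $a$ be the largest number of pairwise incomparable bins and $p_{\max}$ the largest item area. In polynomial time one can find a solution of area at least*

$$\mathrm{opt}-k^2\bigl(3m/g+a\,g^{1+k+k^2}\bigr)p_{\max}.$$

**Proof.** By Dilworth's theorem, the bins can be split in polynomial time into $a$ nested chains. Each bin has polynomially many two-stage packings. Solve the linear program that gives each bin a distribution over its packings, uses each item to total extent at most 1, and maximizes the area. The result is a weighted list of packed bins, of total weight $m$ and value at least $\mathrm{opt}$. Regard each entry as having $k$ shelves of $k$ slots each, with one item per slot, padded with empty shelves and slots of size zero.

To *group* a weighted list of nested containers, sort it and cut it into $g$ groups of equal weight, splitting entries where necessary. Shrink each container to the smallest size in its group. Discard the contents of the group of largest containers, and move the contents of every other group into the next larger group, where they fit. Emptied containers are padded as before.

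First group the bins of each chain. Then, within each group of bins and for each $i$, group the $i$-th shelves, which have equal widths. Finally, within each group of shelves and for each $j$, group the $j$-th slots, which have equal heights. Each of the three rounds discards items of total weight at most $k^2m/g$.

At most $g^{1+k+k^2}$ layouts of shelves and slots remain in each chain. Scale the total weight of each layout down to the nearest integer, losing item weight at most $k^2$ per layout. The list now gives a fractional assignment of these layouts to bins in which they fit, and of items to their slots. By the integrality of bipartite matching, both assignments can be made integral without further loss. □

The instances of Theorem 1 have boundedly many items per bin and satisfy $m\,p_{\max}=O(\mathrm{opt})$. On any class with these two properties, Theorem 3 gives a $(1-\varepsilon)$-approximation as soon as $a/m$ is below a constant depending on $\varepsilon$ and the class.

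## 5. Conclusions

Unless P = NP, the approximation schemes for two-stage packing in [1,2] do not extend to bins of different sizes, however close those sizes are to one another. Our gaps depend on the expansion constant of [15] and are very small, and we have not computed them. Determining the best possible ratios for the 2SMKP and the 2SCSP is a natural next step. Our reduction uses an unbounded number of bins or defects, so it gives no lower bound for one defect-free bin with arbitrary profits.
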